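\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{(\mathcal{K})}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\q}{\mathfrak{q}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}

\begin{document}

\title{Injectivity and flatness over convolution algebras}
\author{Claude}
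\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bourl\`{e}s related the flatness of a semitopological module to the injectivity of its dual under a hypothesis $\K$: a matrix has a closed image exactly when its transpose has. We show that the pair $(\D,\D')$ over $\R^n$ is $\K$ over all Noetherian algebras of convolution operators if and only if $n=1$. On the line, an arbitrary finite system of convolution equations has a closed image in $\D'$ exactly when it has one in $\E$. For $n\geq 2$ we construct a polynomial algebra $\C[\mu,\nu]\subset\E'$ over which $\E$ is an injective cogenerator while $\D'$ is not injective. So Ehrenpreis's equivalence between smooth and distributional solvability fails for two equations in the plane. For $n\geq 3$, a third generator gives an algebra over which $\D$ is flat and $\D'$ is not even $1$-injective.
\end{abstract}

\sloppy

\section{Introduction}

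The spaces $\D$, $\E'$, $\E$ and $\D'$ over $\R^n$ are semitopological modules over every subalgebra $\A$ of the convolution algebra $\E'$. Besides $\C[\partial_1,\dots,\partial_n]$, this covers the algebras generated by point delays and distributed delays. Bourl\`{e}s \cite{Bourles} calls a dual pair $(E,E')$ \emph{K\"{o}the}, or $\K$, over $\A$ when a matrix over $\A$ has a closed image on $E$ if and only if its transpose has one on $E'$. For such pairs and Noetherian $\A$, he proves that injectivity of $E'$ implies flatness of $E$, which in turn implies $1$-injectivity of $E'$. The hypothesis is automatic when $E$ is a Fr\'{e}chet space or the dual of a reflexive one, and he asks for a description of the other K\"{o}the pairs. The first pair left out is $(\D,\D')$.

On an open subset of $\R^n$ the property can fail because of the boundary. It suffices that the set be $P$-convex for supports but not for singular supports, for some differential operator $P$; such sets exist, though not in the plane \cite{Kalmes}. On $\R^n$ there is no boundary, and Ehrenpreis \cite{Ehrenpreis} proved that a single convolution operator is surjective on $\E$ if and only if it is surjective on $\D'$. For systems, the fundamental principles of Berenstein--Taylor \cite{BT} and Struppa \cite{Struppa} assume a slow decrease condition on the system. We know of no comparison of $\E$ and $\D'$ for arbitrary systems.

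We therefore ask whether $(\D,\D')$ is $\K$ over every Noetherian subalgebra of $\E'$. The answer is yes for $n=1$ (Theorem \ref{th-line}) and no for every $n\geq 2$ (Theorem \ref{th-plane}). Theorem \ref{th-criterion} identifies the obstruction in all dimensions, and Theorem \ref{th-space} shows that the second half of Bourl\`{e}s's theorem itself fails for $(\D,\D')$ when $n\geq 3$.

\section{Preliminaries}

\begin{notation}
Functions and distributions are complex-valued, and are defined on $\R^n$ unless otherwise stated. $B_R$ is the open ball of radius $R$ about $0$, and $\hat g(\zeta)=\int g(x)e^{-ix\cdot\zeta}dx$.
\end{notation}

We use the bracket $\langle \varphi,u\rangle=(\varphi*u)(0)$ for the pairs $(\D,\D')$ and $(\E',\E)$. Matrices act by convolution. If $(E,E')$ is either pair and $P\in(\E')^{k\times r}$, the transpose of $\bullet P:E^{1\times k}\to E^{1\times r}$ is $P\bullet:(E')^r\to(E')^k$. The four spaces are reflexive, so their closed subspaces and weakly closed subspaces coincide.

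\begin{definition}
For $F=\D,\E',\E$ or $\D'$, the matrix $P$ satisfies $(\mathcal C_F)$ if the above map defined by $P$ on $F$ has a closed image. It satisfies $(\mathcal R)$ if for every $R$ there is an $R'$ with the following property: each $f\in P(\E')^r$ which vanishes on $B_{R'}$ equals $Pv$ for some $v\in(\D')^r$ which is continuous on $B_R$.
\end{definition}

Thus $(\D,\D')$ is $\K$ over $\A$ when $(\mathcal C_\D)\Leftrightarrow(\mathcal C_{\D'})$ for all matrices over $\A$. Over a Noetherian ring, a module $F$ is $1$-injective in the sense of \cite{Bourles} when $\Ext^2(M,F)=0$ for all finitely generated $M$, that is, when its injective dimension is at most $1$.

We shall use the following known results.

\begin{lemma}\label{lem-known}
(i) In either dual pair, the closure of the image of $P\bullet$ is the polar of the kernel of $\bullet P$, and symmetrically. Moreover $(\mathcal C_\E)\Leftrightarrow(\mathcal C_{\E'})$ (see \cite{Bourles}, Lemma 4 and Remark 9).\newline
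(ii) For $0\neq g\in\E'$ the following conditions are equivalent, and $g$ is then called \emph{invertible} (\cite{Ehrenpreis}; \cite{Hormander}, Theorems 16.3.9, 16.3.10 and \S 16.5):
\begin{itemize}
\item[(a)] there is an $A\geq1$ such that for each $\xi\in\R^n$ some $\zeta\in\C^n$ satisfies $|\zeta-\xi|\leq A\log(3+|\xi|)$ and $|\hat g(\zeta)|\geq(3+|\xi|)^{-A}$;
\item[(b)] if $w\in\E'$, $\supp w\subset B_1$ and $g*w$ is smooth, then $w$ is smooth;
\item[(c)] if $w\in\E'$ and $\hat w/\hat g$ is entire, then $w\in g*\E'$;
\item[(d)] $g*\E=\E$;
\item[(e)] $g*\D'=\D'$.
\end{itemize}
(iii) For $g\in\E'$, the exponential polynomial solutions of $g*u=0$ are dense in the space of smooth solutions (\cite{Malgrange}; \cite{Hormander}, \S 16.4).\newline
(iv) Given $\varepsilon_j>0$ $(j\geq 1)$, there are $\chi,\psi\in\D(\R)$ and numbers $b_j$ $(j\geq0)$, with $|b_j|\leq\varepsilon_j$ for $j\geq 1$, such that $\sum_j b_j\chi^{(2j)}=\delta+\psi$ in $\E'(\R)$ (Dixmier--Malliavin \cite{DM}, \S 2).\newline
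(v) There is an absolute constant $c_0$ with the following property. If $h$ is entire on $\C$, $|h|\leq M$ for $|z-z_0|\leq 25R$, and $|z_1-z_0|\leq R$, then $|h|\geq|h(z_1)|^{1+c_0}M^{-c_0}$ on some circle of centre $z_0$ and radius between $2R$ and $3R$ (minimum modulus theorem, \cite{Levin}, Ch.~I, Theorem 11).\newline
(vi) For every $s$, $\delta$ is a finite sum $\sum_\gamma\partial^\gamma\chi_\gamma$ with $\chi_\gamma\in C^s_c(B_1)$.
\end{lemma}

\begin{lemma}\label{lem-soft}
(1) Let $X$ be a closed translation invariant subspace of $\E^k$ or of $\D^k$. Every $f\in X$ is a finite sum $\sum\varphi_i*f_i$ with $\varphi_i\in\D$ and $f_i\in X$.\newline
(2) Let $Z$ be a Fr\'{e}chet space with a continuous norm, and let $L:Z\to\D^{1\times r}$ be a continuous linear map with image in $\D^{1\times k}P$. There is a compact set $K$, and for each $s$ a continuous norm $p_s$ on $Z$, such that every $Lz$ can be written $vP$ with $v\in\D(K)^{1\times k}$ and $\|v\|_{C^s}\leq p_s(z)$.
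\end{lemma}

\begin{proof}
(1) This is the argument of \cite{DM}. The space $X$ is stable under differentiation. If the $\varepsilon_j$ are small enough, $f_1=\sum b_j\partial_1^{2j}f$ converges in $X$, and $f=\chi*f_1-\psi*f$, with convolution in the first variable. Repeat this in each of the other variables.

(2) The pairs $(z,v)\in Z\times\D(K)^{1\times k}$ with $Lz=vP$ form a Fr\'{e}chet space. For $K=\overline{B_1},\overline{B_2},\dots$ the projections of these spaces cover $Z$. One projection has a non-meagre image, so it is surjective and open by Banach's theorem.
\end{proof}

\section{Smooth solutions vs. distribution solutions}

Part (1) of the next theorem is a routine consequence of factorization. In part (2), $(\mathcal R)$ plays the role of H\"{o}rmander's convexity for singular supports, and the proof is a Mittag-Leffler argument of the usual kind (cf. \cite{Wengenroth}).

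\begin{theorem}\label{th-criterion}
Let $P\in(\E')^{k\times r}$.\newline
(1) Conditions $(\mathcal C_\D)$, $(\mathcal C_{\E'})$ and $(\mathcal C_\E)$ are equivalent, and they imply
\begin{equation}\label{eq-smooth}
\D^{1\times r}\cap(\E')^{1\times k}P=\D^{1\times k}P.
\end{equation}
(2) Condition $(\mathcal C_{\D'})$ holds if and only if $(\mathcal C_\E)$ and $(\mathcal R)$ both hold.
\end{theorem}

\begin{proof}
(1) Assume $(\mathcal C_{\E'})$. The left side of (\ref{eq-smooth}) is closed and translation invariant. Lemma \ref{lem-soft}(1) gives (\ref{eq-smooth}), hence $(\mathcal C_\D)$.

Assume $(\mathcal C_\D)$, and let $w$ lie in the closure of $(\E')^{1\times k}P$. If $\varphi\in\D$, $u\in(\D')^r$ and $Pu=0$, then $\langle\varphi*w,u\rangle=\langle w,\varphi*u\rangle=0$. Hence $\varphi*w\in\D^{1\times k}P$. By Lemma \ref{lem-soft}(2) there are $K$, $C$, $s$ such that for $\varphi\in\D(\overline{B_1})$ we have $\varphi*w=vP$ with $\supp v\subset K$ and $\sup|v|\leq C\|\varphi\|_{C^s}$. Regularizing and taking a weak limit in $L^\infty(K)$, we get $\chi*w\in(\E')^{1\times k}P$ for all $\chi\in C_c^s(B_1)$. By Lemma \ref{lem-known}(vi), $w\in(\E')^{1\times k}P$.

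(2) Assume $(\mathcal C_{\D'})$. The closure $X$ of $P\E^r$ in $\E^k$ lies in $P(\D')^r$. By Lemma \ref{lem-soft}(1), $X=P\E^r$, which is $(\mathcal C_\E)$.

Fix $R$. We claim that for some $s$, every $f\in P(\E')^r$ vanishing on $B_s$ equals $Pv$ with $v$ of order $\leq s$ on $B_{R+1}$. Otherwise choose a counterexample $f_s$ for each $s\in\mathbb N$. For $c\in\C^{\mathbb N}$, the locally finite sum $\sum c_jf_j$ belongs to the closed space $P(\D')^r$. Let $Y_s$ be the subspace of those $c$ for which this sum has a preimage of order $\leq s$ on $B_{R+1}$. The $Y_s$ cover $\C^{\mathbb N}$, so one of them is non-meagre. It is the projection of a Borel subset of the Suslin space $\C^{\mathbb N}\times(\D')^r$ \cite{Schwartz}, so it has the Baire property. By Pettis's theorem it is all of $\C^{\mathbb N}$ (\cite{Kechris}, 21.6 and 9.9). This contradicts the choice of $f_s$, and proves the claim. Now, for $f$ as in the claim, apply it to the derivatives of $f$ and write $\partial^\gamma f=Pv_\gamma$. With the $\chi_\gamma$ of Lemma \ref{lem-known}(vi), $v=\sum\chi_\gamma*v_\gamma$ is continuous on $B_R$ and $Pv=f$. Thus $(\mathcal R)$ holds.

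Conversely, assume $(\mathcal C_\E)$ and $(\mathcal R)$, and let $f$ lie in the closure of $P(\D')^r$. The linear form $\varphi P\mapsto\langle\varphi,f\rangle$ is well defined on $\D^{1\times k}P$. For compact $K$, the space $\D^{1\times k}P\cap\D(K)^{1\times r}$ is Fr\'{e}chet by (1), and the form is continuous on it by Lemma \ref{lem-soft}(2). By the Hahn--Banach theorem this restriction is given by an element of $(\E')^r$. So $Pu=f$ can be solved on any given ball with $u\in(\E')^r$.

Choose increasing radii $R_j\geq j$ such that $(\mathcal R)$ holds with $R=j+1$ and $R'=R_j$. Choose $u_j\in(\E')^r$ with $Pu_j=f$ on $B_{R_j}$, and put $f_j=P(u_{j+1}-u_j)$. Then $f_j$ vanishes on $B_{R_j}$, so $f_j=Pv_j$ with $v_j$ continuous on $B_{j+1}$. Take $\rho_j\in\D(B_1)$ such that $|v_j-\rho_j*v_j|\leq2^{-j}$ on $B_j$. The series $u=u_1+\sum_{j\geq1}(v_j-\rho_j*v_j)$ converges in $(\D')^r$, and
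\[
f-Pu=\sum_{j\geq 1}\rho_j*f_j .
\]
This sum is locally finite and its terms lie in $P\E^r$. By $(\mathcal C_\E)$ it lies in $P\E^r$, so $f\in P(\D')^r$.
\end{proof}

\begin{lemma}\label{lem-inverse}
If $P$ satisfies $(\mathcal C_\E)$, there are an invertible $g\in\E'$ and a matrix $Q\in(\E')^{r\times k}$ such that $PQP=gP$.
\end{lemma}

\begin{proof}
Let $m$ be the rank of $P$ over the domain $\E'$; we may assume $m\geq1$. Let $w\in\E'$ and $1\leq s\leq m$, and suppose that $w*d$ is smooth for every minor $d$ of order $s$. We show that the same holds for the minors of order $s-1$, the minor of order $0$ being $\delta$.

Fix $s$ rows of $P$ and column indices $j_1,\dots,j_{s-1}$. Let $y$ be the row vector whose $l$-th entry is the determinant formed with these rows and the columns $j_1,\dots,j_{s-1},l$. Expansion along the last column shows that $y\in(\E')^{1\times k}P$. Since $w*y$ is smooth, (\ref{eq-smooth}) gives $w*y=vP$ with $v\in\D^{1\times k}$. Take Fourier transforms at $\xi\in\R^n$, for all choices of rows and columns. By multilinearity there is a rapidly decreasing function $\varepsilon$ such that
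\[
|\hat w(\xi)|\,\bigl|\hat P(\xi)e_1\wedge\dots\wedge\hat P(\xi)e_s\bigr|\leq\varepsilon(\xi)\,|\hat P(\xi)e_s|
\]
for all unit vectors $e_1,\dots,e_s\in\C^r$. Let $\sigma_1\geq\sigma_2\geq\cdots$ be the singular values of $\hat P(\xi)$, and take for the $e_i$ the first $s$ right singular vectors. On the dense set where $\sigma_s>0$ we obtain $|\hat w|\sigma_1\cdots\sigma_{s-1}\leq\varepsilon$. Every minor of $\hat P(\xi)$ of order $s-1$ is bounded by $\sigma_1\cdots\sigma_{s-1}$, so our assertion follows.

Let $d_1,\dots,d_N$ be the nonzero minors of order $m$. By induction, $w$ is smooth whenever all the $w*d_l$ are. Choose points $a_l$ such that the sets $a_l+\supp d_l+\overline{B_1}$ are disjoint, and put $g=\sum\delta_{a_l}*d_l$. If $\supp w\subset B_1$ and $g*w$ is smooth, then each $w*d_l$ is smooth. Hence $g$ is invertible by Lemma \ref{lem-known}(ii)(b).

Finally, write $d_l=\det P_{IJ}$. As $P$ has rank $m$, we have $P_{\bullet J}\operatorname{adj}(P_{IJ})P_{I\bullet}=d_lP$, that is, $PQ_lP=d_lP$ for some $Q_l$. Take $Q=\sum\delta_{a_l}Q_l$.
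\end{proof}

The next lemma uses integration along logarithmic contours, a technique which goes back to \cite{Ehrenpreis}. What matters here is that $c$ does not depend on $s$.

\begin{lemma}\label{lem-fundamental}
Let $n=1$ and let $g\in\E'$ be invertible. There is a $c>0$ such that for every $s$ there are $G^\pm\in\D'$ with $g*G^\pm=\delta$, where $G^+$ is $C^s$ on $(c,\infty)$ and $G^-$ is $C^s$ on $(-\infty,-c)$.
\end{lemma}

\begin{proof}
Let $A$ be as in Lemma \ref{lem-known}(ii)(a), let $t\geq A$, and put $\ell_j=\log(3+|j|)$ for $j\in\Z$. On the disc $|z-j|\leq25t\ell_j$, the Paley--Wiener estimate gives $\log|\hat g|\leq Ct\ell_j$ with $C$ independent of $t$ and $j$. By Lemma \ref{lem-known}(v) there is a circle $\Gamma_j$, of centre $j$ and radius between $2t\ell_j$ and $3t\ell_j$, on which
\[
|\hat g|\geq e^{-c_1t\ell_j},
\]
with $c_1>0$ independent of $t$ and $j$. The discs bounded by these circles form a locally finite cover of $\R$. Let $\Gamma$ be the upper boundary of their union, oriented from left to right. It is the graph of a continuous function, made of arcs of the $\Gamma_j$. If $z\in\Gamma\cap\Gamma_j$ and $j'$ is an integer nearest to $\Real z$, then $\Imag z\geq t\ell_{j'}$. Since $|j-j'|\leq3t\ell_j+1$, it follows that $t\ell_j/2\leq\Imag z\leq3t\ell_j$ on $\Gamma\cap\Gamma_j$ for all but finitely many $j$. Put
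\[
G^+(x)=\frac1{2\pi}\int_\Gamma\frac{e^{ixz}}{\hat g(z)}\,dz .
\]
Fourier transforms of test functions decrease rapidly in every region $|\Imag z|\leq C\log(3+|z|)$. So the integral converges in $\D'$, and $g*G^+=\delta$ by Cauchy's theorem. For $x>c:=2c_1+2$ and large $|j|$, the integrand is at most $(3+|j|)^{-t}$ on $\Gamma\cap\Gamma_j$. Hence $G^+$ is $C^s$ on $(c,\infty)$ if $t>s+2$. The lower boundary gives $G^-$ in the same way.
\end{proof}

\begin{theorem}\label{th-line}
Let $n=1$. For every matrix over $\E'$, the conditions $(\mathcal C_\D)$, $(\mathcal C_{\E'})$, $(\mathcal C_\E)$ and $(\mathcal C_{\D'})$ are equivalent. In particular, $(\D,\D')$ is $\K$ over every subalgebra of $\E'$.
\end{theorem}

\begin{proof}
By Theorem \ref{th-criterion} it suffices to deduce $(\mathcal R)$ from $(\mathcal C_\E)$. Take $g$, $Q$ and $c$ from the last two lemmas. Let $[-a,a]$ contain the supports of the entries of $Q$ and of $PQ-gI$. Given $R>0$, put $R'=R+a+c$.

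Let $f\in P(\E')^r$ vanish on $(-R',R')$. Write $f=f^++f^-$, with $f^+$ supported in $[R',\infty)$ and $f^-$ in $(-\infty,-R']$. We have $(PQ-gI)f=0$, and the two terms $(PQ-gI)f^\pm$ have disjoint supports. Therefore $PQf^\pm=g*f^\pm$. Choose $G^\pm$ for an $s$ at least equal to the orders of $Qf^+$ and $Qf^-$. Then
\[
v=G^-*Qf^++G^+*Qf^-
\]
satisfies $Pv=f$ and is continuous on $(-R,R)$.
\end{proof}

\begin{remark}\label{rem-rank}
Let $n$ be arbitrary and let $P$ have rank $k$. If $(\mathcal C_\E)$ holds, Lemma \ref{lem-inverse} gives $PQ=gI$, so $P\bullet$ is surjective on $\D'$. The four conditions are again equivalent. A counterexample therefore requires at least two equations and at least two variables.
\end{remark}

\section{Injective and flat convolution modules}

\begin{corollary}\label{cor-modules}
Let $\A$ be a Noetherian subalgebra of $\E'$.\newline
(1) $\D$ is flat over $\A$ if and only if $\E'$ is flat.\newline
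(2) If $\D'$ is injective, then $\E$ is injective. If $\E$ is injective, then $\D$ is flat.\newline
(3) If $n=1$, then $\E$ and $\D'$ have the same injective dimension.
\end{corollary}

\begin{proof}
Two matrices with $P_1P_2=0$ define a three-term complex on each of the four spaces. Exactness on $\E'$ implies exactness on $\D$ by (\ref{eq-smooth}). Exactness also passes from $\D$ to $\E'$, from $\D'$ to $\E$, and, if $n=1$, from $\E$ to $\D'$. Indeed, in each case the image in the second space is closed by Theorem \ref{th-criterion} or \ref{th-line}, and it contains the regularizations of every element of the kernel. Applying this to free resolutions gives (1), (3) and the first half of (2). If $\E$ is injective, then $\E'$ is flat by (\cite{Bourles}, Theorem 11), and (1) applies.
\end{proof}

We turn to the counterexample. For $j\geq1$ let $\lambda_j=10^j$, and let $m_j$ be the exponent of the largest power of $2$ dividing $j$. Thus $m_j\leq\log_2j$, and $m_j$ takes each value $m\geq0$ infinitely often. Put
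\begin{equation}\label{eq-alpha}
\hat\alpha(\eta)=\sin\pi\eta\ \prod_{j\geq1}\prod_{l=1}^{m_j}\frac{(\eta-\lambda_j)^2}{(\eta-\lambda_j)^2-l^2}.
\end{equation}
This is the sine with $2m_j+1$ consecutive zeros merged at each $\lambda_j$.

\begin{lemma}\label{lem-alpha}
Formula (\ref{eq-alpha}) defines a distribution $\alpha\in\E'(\R)$ with the following properties.\newline
(i) For every $a\in\C$, $\alpha-a\delta$ is invertible, and the convex hull of its support is $[-\pi,\pi]$.\newline
(ii) The functions $h_j(\eta)=\hat\alpha(\eta)/(\eta-\lambda_j)^{2m_j+1}$ are entire, and $|h_j(\eta)|\leq C(1+|\eta|)^3e^{\pi|\Imag\eta|}$ with $C$ independent of $j$. Moreover $|h_j(\lambda_j)|\geq C^{-1}(m_j!)^{-2}$.
\end{lemma}

\begin{proof}
The discs $\Delta_j=\{|\eta-\lambda_j|<2j\}$ have disjoint closures. Outside $\Delta_j$, the numbers $l^2/|\eta-\lambda_j|^2$ $(1\leq l\leq m_j)$ are at most $1/4$, and their sum is at most $m_j^3/4j^2$. As $\sum m_j^3/j^2<\infty$, the product converges, and
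\begin{equation}\label{eq-sine}
C^{-1}|\sin\pi\eta|\leq|\hat\alpha(\eta)|\leq C|\sin\pi\eta|\qquad\text{outside }\textstyle\bigcup_j\Delta_j .
\end{equation}
The poles of the product are simple and lie at integers, so $\hat\alpha$ is entire. On $\Delta_j$ the maximum principle gives $|\hat\alpha|\leq Ce^{2\pi j}\leq C\lambda_j^3$. Hence $|\hat\alpha(\eta)|\leq C(1+|\eta|)^3e^{\pi|\Imag\eta|}$ everywhere, and $\supp\alpha\subset[-\pi,\pi]$.

(i) The assertion on supports follows from (\ref{eq-sine}) on the imaginary axis. Every real $\eta$ is within $O(\log(3+|\eta|))$ of an interval $[k,k+1/2]$, $k\in\Z$, which avoids the discs. By (\ref{eq-sine}), $|\hat\alpha-a|\geq1/2C$ at one of its ends. So $\alpha-a\delta$ is invertible.

(ii) The upper bound follows from that for $\hat\alpha$, using the maximum principle on $|\eta-\lambda_j|\leq1$. The number $|h_j(\lambda_j)|$ is $\pi(m_j!)^{-2}$ times the product of the factors of index $\neq j$, which is bounded below as before.
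\end{proof}

Fix $\varphi\in\D(\R)$, supported in $[-1,1]$, such that
\begin{equation}\label{eq-phi}
\hat\varphi\ \text{ and }\ \hat\alpha'\ \text{ have no common zero.}
\end{equation}
If $\varphi_0\neq0$ is any test function with such a support, then $\varphi(y)=e^{icy}\varphi_0(y)$ will do for all but countably many $c$. Define $\beta\in\E'(\R)$ by $\hat\beta(\eta)=\sin\pi\eta$.

\begin{notation}
From now on $n\geq2$. The variables are $(x,y,z)\in\R\times\R\times\R^{n-2}$, with dual variables $(\xi,\eta,\zeta)$. We define $\mu,\nu\in\E'$ by
\[
\hat\mu=\hat\alpha(\eta),\qquad\hat\nu=e^{i\xi}+\sin\pi\eta+e^{-i\xi}\hat\varphi(\eta),
\]
and we put $\A_0=\C[\mu,\nu]$. A scalar $a$ is identified with $a\delta$.
\end{notation}

Thus $\nu*u=u(x+1)+\beta*u(x)+\varphi*u(x-1)$, where the convolutions on the right are in $y$. The last term will allow us to solve towards the left in $\E$. It is smoothing in $y$, so it has no effect on singularities in that variable.

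\begin{lemma}\label{lem-invertible}
If $F\in\C[X,Y]$ is nonzero, then $F(\mu,\nu)$ is invertible. In particular $\A_0$ is a polynomial ring in two variables.
\end{lemma}

\begin{proof}
Write $F=\sum_{i\leq d}F_i(X)Y^i$ with $F_d\neq0$. Then $F(\hat\mu,\hat\nu)$ is a trigonometric polynomial in $\xi$, and the coefficient of $e^{id\xi}$ is $F_d(\hat\alpha(\eta))$. Its maximum modulus on any real interval of length $2\pi$ is therefore at least $|F_d(\hat\alpha(\eta))|$. Up to a nonzero constant, $F_d(\alpha)$ is a product of factors $\alpha-a$, so it is invertible. Lemma \ref{lem-known}(ii)(a) concludes.
\end{proof}

Fix $a,b\in\C$. Let $N$ be the kernel of $\mu-a$ in $\E$, let $T:N\to N$ be convolution by $\nu-b$, and let $\Sigma=\ker T$. For a zero $\eta$ of $\hat\alpha-a$, let $V_\eta$ be the span of the functions $y^le^{i\eta y}$ with $l$ less than the multiplicity of $\eta$. Let $N_\eta\subset N$ be the space of smooth $V_\eta$-valued functions of $(x,z)$.

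\begin{lemma}\label{lem-smooth}
(i) $T$ is surjective.\newline
(ii) The spaces $\Sigma\cap N_\eta$ span a dense subspace of $\Sigma$.\newline
(iii) $\Sigma\neq0$.
\end{lemma}

\begin{proof}
The spaces $N$ and $N_\eta$ are stable under multiplication by smooth functions of $x$. By Lemma \ref{lem-known}(iii), $N^0=\bigoplus_\eta N_\eta$ is dense in $N$. Write $T=S+H+\Phi S^{-1}$, where $Su(x)=u(x+1)$, and $H$ and $\Phi$ are the convolutions in $y$ by $\beta-b$ and $\varphi$.

If $f\in N$ is supported in $\{x\geq x_0\}$, the sum
\[
Gf=\sum_{k\geq0}(-HS^{-1}-\Phi S^{-2})^kS^{-1}f
\]
is locally finite, and $TGf=GTf=f$. For fixed $x_0$ the operator $G$ is continuous, and it preserves each $N_\eta$.

On $N_\eta$, $T$ is a Laurent polynomial in $S$ whose coefficients are endomorphisms of $V_\eta$. Its lowest nonzero coefficient is invertible. Indeed, if $\hat\varphi(\eta)\neq0$ then $\Phi$ is invertible on $V_\eta$, and otherwise $\dim V_\eta=1$ by (\ref{eq-phi}). So we can invert $T$ by a series in increasing powers of $S$. For $f\in N^0$ supported in $\{x\leq x_1\}$, this gives $G'f\in N^0$, supported in $\{x\leq x_1+1\}$, with $TG'f=f$. The operator $G'$ preserves each $N_\eta$.

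(i) Write $f\in N$ as $\sum_{k\geq0}f_k$, with $f_0\in N$ supported in $\{x\geq-1\}$ and $f_k\in N$ supported in $\{|x+k|\leq1\}$ for $k\geq 1$. Choose $f_k'\in N^0$, supported in $\{|x+k|\leq2\}$, so close to $f_k$ that $\|G(f_k-f_k')\|_{C^k(B_k)}\leq2^{-k}$. Then
\[
u=Gf_0+\sum_{k\geq1}G(f_k-f_k')+\sum_{k\geq1}G'f_k'
\]
converges in $N$, the last sum being locally finite, and $Tu=f$.

(ii) Let $u\in\Sigma$ and $k\geq1$. Let $\chi(x)$ be smooth, equal to $0$ for $x\leq-k-1$ and to $1$ for $x\geq-k$. Then $f=T(\chi u)$ is supported in $\{|x+k|\leq2\}$, and $\chi u=Gf$. Approximate $f$ by elements $f'\in N^0$ supported in $\{|x+k|\leq3\}$. The functions $Gf'-G'f'$ lie in $\bigoplus_\eta(\Sigma\cap N_\eta)$, and they approximate $u$ in $\E(\{x>4-k\})$. As $k$ is arbitrary, (ii) follows.

(iii) Suppose that $\hat\varphi$ vanishes at all zeros of $\hat\alpha-a$. These zeros are then simple by (\ref{eq-phi}), so $\varphi\in(\alpha-a)*\E'(\R)$ by Lemma \ref{lem-known}(ii)(c). By the theorem of supports and Lemma \ref{lem-alpha}(i), $\supp\varphi$ has diameter at least $2\pi$, which is false. Hence there is an $\eta$ with $\hat\alpha(\eta)=a$ and $\hat\varphi(\eta)\neq0$. The equation $\hat\nu(\xi,\eta)=b$ then has a root $\xi$, and $e^{i(\xi x+\eta y)}\in\Sigma$.
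\end{proof}

\begin{lemma}\label{lem-singular}
There is an $f\in\D'$ with $\mu*f=0$ such that the system
\begin{equation}\label{eq-system}
\mu*u=0,\qquad\nu*u=f
\end{equation}
has no solution $u\in\D'$.
\end{lemma}

\begin{proof}
Define $F_k\in\D'(\R)$, $k\in\Z$, by
\[
F_{-2m-1}=y^{2m}\sum_{j:\,m_j=m}\lambda_j^{m}e^{i\lambda_jy}\qquad(m\geq0),
\]
and $F_k=0$ for all other $k$. Since $\hat\alpha$ vanishes to order $2m_j+1$ at $\lambda_j$, we have $\alpha*F_k=0$. Put $f=\sum_k\mathbf 1_{[k-1/2,k+1/2)}(x)F_k(y)$.

Suppose that $u$ solves (\ref{eq-system}). Take a test function $\kappa(x,z)$ of integral $1$, supported in $\{|x|<1/2\}$, and put $U_k=\int u(x+k,\cdot,z)\kappa(x,z)\,dx\,dz\in\D'(\R)$. Then
\[
\alpha*U_k=0,\qquad U_{k+1}+\beta*U_k+\varphi*U_{k-1}=F_k .
\]
The terms $\varphi*U_{k-1}$ are smooth. Iterating, we find for each $m$ a function $r_m\in\E(\R)$ such that
\begin{equation}\label{eq-iterate}
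U_0=\sum_{k=0}^{2m}(-\beta)^{*k}*F_{-k-1}-\beta^{*(2m+1)}*U_{-2m-1}+r_m .
\end{equation}

Fix $\rho\in\D(\R)$ supported in $[-1,1]$ with $\hat\rho(0)=1$, and define $\theta_j$ by $\hat\theta_j(\eta)=h_j(\eta)\hat\rho(\eta-\lambda_j)$. By Lemma \ref{lem-alpha}(ii), $\theta_j\in\D([-5,5])$ and $\|\theta_j\|_{C^s}\leq C_s\lambda_j^{s+3}$ for every $s$. If $s$ is the order of $U_0$ near $[-5,5]$, we obtain
\begin{equation}\label{eq-order}
|(\theta_j*U_0)(0)|\leq C\lambda_j^{s+3}\qquad\text{for all }j.
\end{equation}

Fix $m>s+3$, let $j$ be such that $m_j=m$, and convolve (\ref{eq-iterate}) with $\theta_j$. Since $\sin\pi\eta$ vanishes at $\lambda_j$, we have $\theta_j*\beta^{*(2m+1)}\in\alpha*\D(\R)$, so the term containing $U_{-2m-1}$ disappears. For $j'\neq j$, $\hat\theta_j$ vanishes to order $2m_{j'}+1$ at $\lambda_{j'}$, so $\theta_j$ annihilates $y^{2m_{j'}}e^{i\lambda_{j'}y}$. Finally,
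\[
\beta^{*2m}*(y^{2m}e^{i\lambda_jy})=(-\pi^2)^m(2m)!\,e^{i\lambda_jy}.
\]
Consequently, as $j\to\infty$ with $m_j=m$,
\[
(\theta_j*U_0)(0)=(-\pi^2)^m(2m)!\,h_j(\lambda_j)\,\lambda_j^m+O(\lambda_j^3).
\]
The numbers $|h_j(\lambda_j)|$ are bounded below for these $j$. This contradicts (\ref{eq-order}).
\end{proof}

\begin{theorem}\label{th-plane}
Let $n\geq2$. Over the polynomial ring $\A_0=\C[\mu,\nu]$:\newline
(1) $\E$ is an injective cogenerator, $\D$ and $\E'$ are flat, and every matrix satisfies $(\mathcal C_\E)$, $(\mathcal C_{\E'})$ and $(\mathcal C_\D)$;\newline
(2) $\D'$ is divisible and $1$-injective, but not injective;\newline
(3) $(\D,\D')$ is not $\K$. More precisely, $\mu*\D+\nu*\D$ is closed in $\D$, while the map $\D'\to(\D')^2:u\mapsto(\mu*u,\nu*u)$ does not have a closed image.
\end{theorem}

\begin{proof}
A module $F$ has injective dimension less than $i$ as soon as $\Ext^i(\A_0/\p,F)=0$ for all prime ideals $\p$. A nonzero prime of $\A_0$ is either principal or of the form $(\mu-a,\nu-b)$.

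(1) For $\p=(p)\neq0$, $\Ext^1(\A_0/\p,\E)=\E/p\E$ vanishes by Lemma \ref{lem-invertible}. For $\p=(\mu-a,\nu-b)$, the Koszul resolution and the surjectivity of $\mu-a$ give $\Ext^1(\A_0/\p,\E)=N/TN$, which vanishes by Lemma \ref{lem-smooth}(i). So $\E$ is injective. It contains every simple module by Lemma \ref{lem-smooth}(iii), hence it is a cogenerator. The other assertions follow from Corollary \ref{cor-modules}, (\cite{Bourles}, Lemma 10) and Theorem \ref{th-criterion}(1).

(2) Divisibility follows from Lemma \ref{lem-invertible}. The group $\Ext^2(\A_0/\p,\D')$ is zero for principal $\p$, and equals $\D'/\p\D'=0$ for maximal $\p$. By Lemma \ref{lem-singular}, $\Ext^1(\A_0/(\mu,\nu),\D')\neq0$.

(3) The first assertion is contained in (1). With $f$ as in Lemma \ref{lem-singular}, the pair $(0,f)$ is not in the image, while its regularizations are, by Lemma \ref{lem-smooth}(i).
\end{proof}

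For the last result we need a form of the fibrewise flatness criterion.

\begin{lemma}\label{lem-fibre}
Let $\A_1=\A_0[t]$, and let $F$ be an $\A_1$-module which is flat over $\A_0$. Assume that for every prime $\p$ of $\A_0$, each $q\in\A_1\setminus\p\A_1$ acts injectively on $F/\p F$. Then $F$ is flat over $\A_1$.
\end{lemma}

\begin{proof}
The flat dimension $d$ of $F$ over $\A_1$ is finite. Suppose $d\geq1$, and let $\q$ be maximal among the ideals such that $M=\Tor_d^{\A_1}(\A_1/\q,F)\neq0$. A prime filtration of $\A_1/\q$ shows that $\q$ is prime, and the long exact sequence shows that every element outside $\q$ acts bijectively on $M$. Put $\p=\q\cap\A_0$. Since $F$ is flat over $\A_0$, we have $M=\Tor_d^{\A_1/\p\A_1}(\A_1/\q,F/\p F)$. Inverting $\A_0\setminus\p$ does not change $M$. It turns $\A_1/\p\A_1$ into a principal ideal domain and $F/\p F$ into a torsion-free module. Hence $M=0$, a contradiction.
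\end{proof}

\begin{theorem}\label{th-space}
Let $n\geq3$. There is an $\omega\in\D$ such that $\C[\mu,\nu,\omega]$ is a polynomial ring in three variables over which $\D$ is flat and $\D'$ is not $1$-injective.
\end{theorem}

\begin{proof}
Take $\varphi_1,\varphi_2\in\D(\R)$ whose Fourier transforms have no common zero, and four linearly independent functions $\psi_{ij}\in\D(\R^{n-2})$. Put $\omega=\sum_{i,j}\varphi_i(x)\varphi_j(y)\psi_{ij}(z)$. For every $(\xi,\eta)\in\C^2$, $\hat\omega(\xi,\eta,\cdot)$ is the Fourier transform of a nonzero test function, so it is not constant. Let $\A_1=\A_0[t]$ act through $t\mapsto\omega$. For $q=\sum q_it^i\in\A_1$ and $\hat q=\sum\hat q_i\hat\omega^i$, it follows that
\begin{equation}\label{eq-nonzero}
\hat q(\xi,\eta,\cdot)\not\equiv0\quad\text{unless }\hat q_i(\xi,\eta)=0\text{ for all }i.
\end{equation}
In particular $\A_1$ embeds in $\E'$.

We check the hypothesis of Lemma \ref{lem-fibre} for $F=\E'$. Let $q\notin\p\A_1$, and let $w\in\E'$ satisfy $q*w\in\p\E'$. We must show that $w\in\p\E'$. For $\p=0$ this holds because $\E'$ is a domain.

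Let $\p=(p)\neq0$, and choose $q_i\notin\p$. The polynomials $p$ and $q_i$ have finitely many common zeros, and the map $(\hat\mu,\hat\nu):\C^2\to\C^2$ has countable fibres. So $\hat q_i$ has only countably many zeros on the curve $\{\hat p=0\}\subset\C^2$. By (\ref{eq-nonzero}), the zero sets of $\hat p$ and $\hat q$ in $\C^n$ have no common irreducible component. Therefore $\hat w/\hat p$ is entire, and $w\in p*\E'$ because $p$ is invertible.

Let $\p=(\mu-a,\nu-b)$. By Theorem \ref{th-plane}(1), $\p\E'$ is closed, so it is the polar of $\Sigma$. As $w$ annihilates $q*\Sigma$, it suffices to show that $q*\Sigma$ is dense in $\Sigma$. By Lemma \ref{lem-smooth}(ii), we need only approximate a given $u\in\Sigma\cap N_\eta$. Such a $u$ is annihilated by the determinant of $T$ on $V_\eta$, which is a nonzero Laurent polynomial in $S$. Hence $u$ is a finite sum $\sum x^le^{i\xi x}u_{\xi l}$, where the $e^{i\xi}$ are distinct and the $u_{\xi l}\in N_\eta$ are $1$-periodic in $x$. By the uniqueness of such expansions, $Tu=0$ amounts to linear relations with constant coefficients among the components of the $u_{\xi l}$. These relations persist when the $u_{\xi l}$ are replaced by the partial sums of their Fourier series in $x$.

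Thus $u$ is a limit of elements of spaces $W\otimes\E(\R^{n-2})\subset\Sigma$, where $W$ is a finite-dimensional translation invariant space of exponential polynomials in $(x,y)$. Choose a basis of $W$ in which the translations are triangular. Then $q$ acts on $W\otimes\E(\R^{n-2})$ as a triangular matrix of convolutions in $z$. The diagonal entries have Fourier transforms $\hat q(\xi,\eta,\cdot)$ with $(\hat\mu,\hat\nu)(\xi,\eta)=(a,b)$, and these are nonzero by (\ref{eq-nonzero}). The transpose of this matrix is therefore injective, and $q$ has a dense image in $W\otimes\E(\R^{n-2})$, as required.

By Lemma \ref{lem-fibre}, $\E'$ is flat over $\A_1$. So is $\D$, by Corollary \ref{cor-modules}(1).

Suppose now that $\Ext^2_{\A_1}(\A_1/(\mu,\nu,\omega),\D')=0$, and let $f$ be as in Lemma \ref{lem-singular}. Since $\mu*f=0$, the triple $(f,0,0)$ is a $2$-cocycle of the Koszul complex. So there are $u_1,u_2,u_3\in\D'$ with
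\[
\nu*u_3-\omega*u_2=f,\qquad\omega*u_1=\mu*u_3,\qquad\mu*u_2=\nu*u_1 .
\]
The functions $v_1=\omega*u_1$ and $v_2=\omega*u_2$ are smooth, and $\mu*v_2=\nu*v_1$. As $\E$ is injective over $\A_0$, there is a $v\in\E$ with $\mu*v=v_1$ and $\nu*v=v_2$. Then $u_3-v$ solves (\ref{eq-system}), which is impossible.
\end{proof}

\section{Concluding remarks}

By Theorem \ref{th-criterion}, the pair $(\D,\D')$ is $\K$ over a subalgebra $\A$ of $\E'$ exactly when every matrix over $\A$ with a closed image on $\E$ satisfies $(\mathcal R)$. On the line this is automatic, because the complement of an interval falls into two pieces which can be treated separately. In the plane it fails for two equations in one unknown, the smallest size allowed by Remark \ref{rem-rank}.

Of the two implications in (\cite{Bourles}, Theorem 11), the first holds for $(\D,\D')$ over every Noetherian convolution algebra (Corollary \ref{cor-modules}). The second holds for $n=1$ and fails for $n\geq3$; we have not decided it for $n=2$. Our counterexample uses zeros of unbounded multiplicity, which exponential polynomials do not have. Whether $(\D,\D')$ is $\K$ over algebras of differential-difference operators in several variables is therefore not settled here.

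\end{document}
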